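# STATIONARY NONRANDOMIZED STRATEGIES FOR DEGENERATE CONTROLLED DIFFUSIONS WITH STOPPING

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper treats the discounted control and stopping problem for a time-homogeneous diffusion with bounded Lipschitz coefficients, bounded uniformly continuous rewards and a compact action space. Both the drift and the diffusion matrix are controlled. Neither nondegeneracy nor convexity is assumed.

Suppose that holding the state fixed by a mixture of actions never pays more than stopping. We show that, for every $\varepsilon>0$, one nonrandomized Borel function of the present state and one closed stopping set admit a strong Markov family of weak solutions which is $\varepsilon$-optimal from every initial state. The proviso cannot be dropped. For a generic running reward satisfying it, one may take $\varepsilon=0$.

## 0. Introduction

Dubins and Savage [7] asked whether a gambler who is free to stop can play nearly optimally by looking only at his present fortune. For bounded utilities the answer is yes on countable spaces (Ornstein [15]), and it can be no, uniformly in the initial fortune, on Borel spaces (Blackwell and Ramakrishnan [2]). In discrete time, discounting removes the difficulty. In continuous time it does not, since the state equation under a nearly maximizing feedback may have no solution. Yoshida [20] sought a single Markov control, together with a hitting time, which is optimal from all initial points. He assumed uniform nondegeneracy, which provides solutions, and smoothness of the reward functions.

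For nondegenerate diffusions, nearly optimal Markov controls are studied in Krylov [11] and in Pradhan and Yüksel [16]. For general degenerate diffusions the known results give the controller something more. The adjoint Markov strategies of Krylov [11, 12] use an auxiliary process. The simple Markov strategies of [11] and Sîrbu [18] use a time grid and remember the last observation. The optimal Markov controls of El Karoui, Nguyen and Jeanblanc-Picqué [8], Haussmann [10] and Kurtz and Stockbridge [13] are randomized unless a convexity condition holds. In the deterministic minimum time problem, nearly optimal stationary feedbacks were constructed by Ancona and Bressan [1].

This paper shows that in the discounted problem, with bounded Lipschitz coefficients and bounded uniformly continuous rewards, time, memory and randomization are needed for one purpose only, which is to stand still. If standing still is no better than stopping, stationary nonrandomized strategies are uniformly $\varepsilon$-optimal (Theorem 3), and for generic running rewards they are optimal (Theorem 2). As in [8, 10], these statements concern a selected strong Markov family of weak solutions, and uniqueness is not asserted. If also the null space of the diffusion matrix does not depend on the action, we obtain a feedback with finitely many values under which *every* weak solution starting in a given compact set is $\varepsilon$-optimal (Theorem 1).

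Several ideas are borrowed. We use Perron's method [6] within a restricted class of subsolutions, as in [18]. Our partition of the state space is suggested by the directionally continuous selections of Bressan [3] and the ordered patches of [1]. The use of a convex function to exclude mixing in a limit goes back to Bressan, Cellina and Colombo [5]. Generic costs were used to dispense with convexity in deterministic problems by Zaslavski [21] and Bressan [4].

Section 1 introduces the processes and Section 2 the optimization problem. In Section 3 we construct a feedback by a priority rule and show that its state equation can be solved. In Section 4 we remove the condition on null spaces by a minimax argument and Baire's theorem.

## 1. Degenerate Controlled Diffusions

Let $G$ be a compact metric space, the action space. For $(\gamma,x)\in G\times R^d$ let $\sigma(\gamma,x)$ be a $d\times d'$ matrix and $b(\gamma,x)$ a vector in $R^d$. Throughout the paper we suppose:

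(i) $\sigma$ and $b$ are bounded and continuous.

(ii) $\sigma$ and $b$ are Lipschitz in $x$, uniformly in $\gamma$.

Put $a=\sigma\sigma^*$. A controlled process is a solution of

$$X_t=x+\int_0^t\sigma(\gamma_s,X_s)\,dW_s+\int_0^t b(\gamma_s,X_s)\,ds \tag{1}$$

on some filtered probability space, where $(\gamma_s)$ is progressively measurable with values in $G$.

Let $\mathcal D$ be the space of smooth functions on $R^d$ which are constant outside a compact set, and put

$$A^\gamma\psi(x)=\tfrac12\operatorname{tr}\big(a(\gamma,x)D^2\psi(x)\big)+b(\gamma,x)\cdot D\psi(x).$$

$\mathcal P(G)$ denotes the set of probability measures on $G$. For $m\in\mathcal P(G)$, the symbols $a(m,x)$, $b(m,x)$, $A^m\psi$ and so on denote averages with respect to $m$. We call $m$ *still at $x$* if $a(m,x)=0$ and $b(m,x)=0$.

Let $\Omega$ be the set of pairs consisting of a continuous path $X$ in $R^d$ and a measure $m_t(d\gamma)dt$ on $G\times[0,\infty)$ with $m_t\in\mathcal P(G)$. Paths carry the topology of locally uniform convergence and measures the vague topology. Let $(\mathcal F_t)$ be the canonical filtration. We take a predictable version of $m_t$. A *rule* is a probability $P$ on $\Omega$ such that

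$$\psi(X_t)-\int_0^tA^{m_s}\psi(X_s)\,ds\quad\text{is a martingale for every }\psi\in\mathcal D. \tag{2}$$

$\mathcal R(x)$ denotes the set of rules with $X_0=x$. For processes, "a.e." refers to $dt\otimes P$. If $m_t=\delta_{\gamma_t}$ a.e. before a stopping time, then, on an extension of the space, $X$ solves (1) up to that time.

The following facts are standard [8, 9].

LEMMA 1. (i) *Each $\mathcal R(x)$ is nonempty. For compact $K\subset R^d$, the rules with $X_0\in K$ form a convex, weakly compact set.*

(ii) *Let $P$ be a rule and $\tau$ a bounded stopping time. The conditional law of $(X_{\tau+\cdot},m_{\tau+\cdot})$ given $\mathcal F_\tau$ belongs to $\mathcal R(X_\tau)$ almost surely. Replacing it by any $\mathcal F_\tau$-measurable kernel with values in $\mathcal R(X_\tau)$ again gives a rule.*

## 2. The Optimization Problem

Fix $\alpha>0$ and a bounded uniformly continuous function $f$ on $R^d$. Let $\mathcal C$ be the Banach space of bounded uniformly continuous functions on $G\times R^d$ with the supremum norm, and let $C\in\mathcal C$. Write $B^\gamma=A^\gamma-\alpha$. The optimal reward function is

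$$V(x)=\sup E\Big[e^{-\alpha\tau}f(X_\tau)+\int_0^\tau e^{-\alpha t}C(\gamma_t,X_t)\,dt\Big]. \tag{3}$$

The supremum is over all controlled processes starting at $x$ and all stopping times. The first term is zero on $\{\tau=\infty\}$.

DEFINITION. A *stationary strategy* is a pair $(u,R)$, where $u:R^d\to G$ is Borel and $R\subset R^d$ is closed. A *solution* of $(u,R)$ from $x$ is a weak solution of (1) with $\gamma_t=u(X_t)$, stopped at $\tau=\inf\{t\ge0:X_t\in R\}$. For a solution with law $P$ and a bounded Borel function $g$, put

$$J_g(P)=E\Big[e^{-\alpha\tau}g(X_\tau)+\int_0^\tau e^{-\alpha t}C(u(X_t),X_t)\,dt\Big].$$

The best reward available at $x$ without moving is

$$F(x)=\max\Big\{f(x),\ \sup\{\alpha^{-1}C(m,x):m\in\mathcal P(G)\text{ is still at }x\}\Big\},$$

where $\sup\emptyset=-\infty$. Since $\mathcal P(G)$ is compact, $F$ is upper semicontinuous. We shall prove our theorems for $J_F$. They become statements about Problem (3) under the following assumption, which is in force only where it is mentioned.

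ASSUMPTION (I). $F=f$. That is, $C(m,x)\le\alpha f(x)$ whenever $m$ is still at $x$.

REMARK. Assumption (I) holds if $C\le0\le f$. It also holds if no mixture is still at any point, for instance if one coordinate of the state is time.

It is convenient to regard stopping as an action. Let $\bar G=G\cup\{\partial\}$, where $\partial$ is isolated, $\sigma(\partial,\cdot)=0$, $b(\partial,\cdot)=0$ and $C(\partial,\cdot)=\alpha f$. From now on $\mathcal R(x)$ refers to $\bar G$. We recall the basic facts of dynamic programming; see [8, 9] for (i), and [6, 14] for (ii).

LEMMA 2. (i) *$V(x)$ is the maximum of $E\int_0^\infty e^{-\alpha t}C(m_t,X_t)dt$ over $\mathcal R(x)$. The process*

$$e^{-\alpha t}V(X_t)+\int_0^te^{-\alpha s}C(m_s,X_s)\,ds \tag{4}$$

*is a supermartingale under every rule, and a martingale under every optimal rule.*

(ii) *$V$ is a bounded, uniformly continuous viscosity solution of*

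$$\max\Big\{f-V,\ \sup_{\gamma\in G}\big(B^\gamma V+C(\gamma,\cdot)\big)\Big\}=0. \tag{5}$$

*Every bounded upper semicontinuous subsolution of (5) lies below every bounded lower semicontinuous supersolution.*

Constant paths show that $F\le V$. Hence $\{V=F\}$ is closed.

The next lemma is the time-homogeneous form of the Markov selection theorem for controlled processes ([8, 10]; the method is Krylov's, see [19, Chapter 12]). We recall how this form is obtained.

LEMMA 3. *There are optimal rules $P_x\in\mathcal R(x)$, Borel in $x$, and a Borel map $m^*:R^d\to\mathcal P(\bar G)$ such that $X$ is a time-homogeneous strong Markov process under $(P_x)$, and $m_t=m^*(X_t)$ a.e. under each $P_x$.*

PROOF. Maximize successively the functionals $E\int_0^\infty e^{-\lambda t}g(m_t,X_t)dt$, starting with $(\lambda,g)=(\alpha,C)$ and continuing through a countable dense subset of $(0,\infty)\times C_0(\bar G\times R^d)$. As in [19, Section 12.2], each step preserves compactness, measurability in $x$ and the two properties in Lemma 1(ii).

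All surviving rules from $x$ have the same one-dimensional laws of $X$, and the same measures $m^s(x)=s^{-1}E\int_0^sm_r\,dr$. Conditioning gives uniqueness of the law of $X$ among them, the strong Markov property, and

$$E\Big[s^{-1}\int_t^{t+s}m_r\,dr\,\Big|\,\mathcal F_t\Big]=m^s(X_t).$$

Put $m^*=\lim_n m^{1/n}$ where the limit exists, and $m^*=\delta_\partial$ elsewhere. Lebesgue's differentiation theorem gives $m_t=m^*(X_t)$ a.e. ∎

LEMMA 4. *Under an optimal rule, $m_t(\{\partial\})=0$ a.e. on $\{V(X_t)>f(X_t)\}$.*

PROOF. $V$ also solves (5) with $f$ replaced by $V$. By Lemma 2, this replacement does not change the optimal reward. It increases the reward of the given rule by $\alpha E\int_0^\infty e^{-\alpha t}m_t(\{\partial\})(V-f)(X_t)dt$, which must therefore vanish. ∎

## 3. A Priority Rule

For $\varphi_1,\dots,\varphi_n\in\mathcal D$ we write

$$w=\max_i\varphi_i,\qquad I(x)=\{i:\varphi_i(x)=w(x)\}.$$

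A finite list of pairs $(\varphi_i,\gamma_i)\in\mathcal D\times G$ is called *admissible* if, for every $x$ and every $i\in I(x)$,

$$\varphi_i(x)<f(x)\quad\text{or}\quad B^{\gamma_i}\varphi_i(x)+C(\gamma_i,x)>0. \tag{6}$$

LEMMA 5. *For every compact $K$ and every $\delta>0$ there is an admissible list with $w>V-\delta$ on $K$.*

PROOF. A constant $c_0<\inf f$, paired with any action, is admissible. So is the union of two admissible lists. A test function touching $w$ from above also touches some $\varphi_i$ from above. Hence $w$ is a subsolution of (5), and $w\le V$. Let $\bar w$ be the supremum of all these $w$. It is lower semicontinuous, and $c_0\le\bar w\le V$.

Suppose that $\bar w$ fails to be a supersolution at $z$. Take the second order Taylor polynomial of an offending test function and subtract a small multiple of $|x-z|^2$. We obtain a polynomial $\psi_0$, an action $\gamma$ and $r>0$ with the following properties: $\psi_0(z)=\bar w(z)$; $\psi_0<\bar w$ for $0<|x-z|\le2r$; and $(\psi_0+\rho,\gamma)$ satisfies (6) on $|x-z|\le r$ for all small $\rho>0$.

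Let $0\le\theta\le1$ be smooth, equal to $1$ for $|x-z|\le r$ and to $0$ for $|x-z|\ge2r$. Put $\psi=\theta\psi_0+(1-\theta)(c_0-1)$. Then $\psi<\bar w$ on the annulus $r\le|x-z|\le2r$. By compactness there is an admissible list, containing $c_0$, such that $w>\psi+\rho$ on $|x-z|\ge r$ for all small $\rho>0$. Adding $(\psi+\rho,\gamma)$ gives an admissible list whose maximum exceeds $\bar w(z)$ at $z$. This is impossible.

Thus $\bar w$ is a supersolution, and $\bar w=V$. The open sets $\{w>V-\delta\}$ cover $K$, and a finite union of lists has the required property. ∎

Until the end of the proof of Proposition 1, fix $\varphi_1,\dots,\varphi_n\in\mathcal D$ and finitely supported measures $\mu_1,\dots,\mu_n\in\mathcal P(G)$. Put

$$A_k=A^{\mu_k},\qquad h_i(k,x)=A_k\varphi_i(x)-\alpha\varphi_i(x)+C(\mu_k,x),\qquad O=\{w>F\}.$$

The set $O$ is open. We suppose that

$$h_i(i,x)>0\quad\text{for }x\in O,\ i\in I(x), \tag{7}$$

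$$\text{for each }x,\text{ the null space of }a(\mu_k,x)\text{ does not depend on }k. \tag{8}$$

Instead of maximizing $h_i(\cdot,z)$, we let each function take the first action which is good enough for it:

$$\kappa_i^z=\min\{k:h_i(k,z)>0\},\qquad z\in O,\ i\in I(z).$$

This choice will be frozen on a small cell around $z$. The cell is shaped so that the process cannot linger on its boundary.

LEMMA 6. *For each $z\in O$ there are an open set $U\subset O$, a Borel neighbourhood $Q$ of $z$ with $\bar Q\subset U$, and $\psi_1,\psi_2\in\mathcal D$ satisfying (i), (ii) and (iii):*

(i) *For $x\in U$ and $i,j\in I(z)$, we have $I(x)\subset I(z)$, $h_i(\kappa_i^z,x)>0$, and*

$$h_i(\kappa_i^z,x)>h_j(\kappa_i^z,x)\quad\text{whenever }\kappa_i^z<\kappa_j^z.$$

(ii) *$\alpha w-C(\mu_k,\cdot)-A_k\psi_r>0$ on $U$, for all $k$ and $r=1,2$.*

(iii) *The boundary of $Q$ is contained in countably many level sets of $w-\psi_1$ and $w-\psi_2$.*

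PROOF. If $\kappa_i^z<\kappa_j^z$, then $h_j(\kappa_i^z,z)\le0<h_i(\kappa_i^z,z)$. So (i) holds near $z$ by continuity.

Consider the vector $v=(\alpha w(z)-C(\mu_k,z))_k\in R^n$ and the linear subspace $H=\{(A_k\psi(z))_k:\psi\in\mathcal D\}$. Suppose that $v+H$ misses the open positive orthant. By separation there is a probability vector $p$, orthogonal to $H$, with $p\cdot v\le0$. Then $m=\sum p_k\mu_k$ is still at $z$ and $C(m,z)\ge\alpha w(z)$. This contradicts $w(z)>F(z)$. Hence there are $\psi_1\in\mathcal D$, $c>0$ and a ball $U\subset O$ around $z$ on which (i) holds and

$$\alpha w-C(\mu_k,\cdot)-A_k\psi_1\ge c\quad\text{for all }k.$$

Take $\chi\in\mathcal D$ equal to $2$ near $z$ and to $-1$ outside a compact subset of $U$. Take $M>c^{-1}\max_k\|A_k\chi\|$. Put $\psi_2=\psi_1+\chi/M$ and

$$Q=\big\{x:\operatorname{frac}\big(M(w-\psi_1)(x)\big)<\chi(x)\big\},$$

where frac denotes the fractional part. Then (ii) holds, $Q$ is a neighbourhood of $z$, and $\bar Q\subset U$. At a boundary point of $Q$, either $M(w-\psi_1)$ or $M(w-\psi_1)-\chi=M(w-\psi_2)$ is an integer. This gives (iii). ∎

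Choose points $z_1,z_2,\dots$ whose cells $Q_1,Q_2,\dots$ cover $O$. For $x\in O$ and $i\in I(x)$, put $\kappa_i(x)=\kappa_i^{z_l}$, where $l$ is the first index with $x\in Q_l$. For $x\notin O$, put $\kappa_i(x)=i$. Our feedback is the Borel function

$$k^*(x)=\max_{i\in I(x)}\kappa_i(x).$$

To solve its state equation we use rules for the auxiliary action space $\{1,\dots,n\}^2$, in which the pair $(i,k)$ has generator $A_k$. This system satisfies the conditions of Section 1: as diffusion coefficient take the matrix with blocks $\mu_k(\{\gamma\})^{1/2}\sigma(\gamma,x)$. We write $p_t(i,k)$ for its control.

Let $\Lambda_{ik}$ be the closure of $\{x:i\in I(x),\ \kappa_i(x)=k\}$. Let $\mathcal S$ be the set of auxiliary rules satisfying (a) and (b):

(a) For every $(i,k)$, $p_t(i,k)=0$ a.e. on $\{X_t\notin\Lambda_{ik}\}$.

(b) $w(X_t)-\int_0^t\sum_{i,k}p_s(i,k)A_k\varphi_i(X_s)\,ds$ is a submartingale.

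LEMMA 7. *For every $x$, some rule in $\mathcal S$ starts at $x$. For compact $K$, the set $\mathcal S_K$ of rules in $\mathcal S$ with $X_0\in K$ is convex and compact.*

PROOF. Condition (a) says that

$$E\int_0^\infty e^{-t}\sum_{i,k}p_t(i,k)\min\{1,\operatorname{dist}(X_t,\Lambda_{ik})\}\,dt \tag{9}$$

vanishes. Condition (b) can be tested against bounded, continuous, nonnegative $\mathcal F_s$-measurable functions. Both conditions are therefore closed and convex, and Lemma 1 gives the second assertion.

For the first assertion, start at $x$. At each multiple of $2^{-N}$ choose $i=\min I(X)$ and $k=\kappa_i(X)$, and hold $(i,k)$ until the next multiple. For consecutive grid times $s<t$ we have

$$w(X_t)-w(X_s)\ge\varphi_i(X_t)-\varphi_i(X_s).$$

Thus (b) holds along the grid. Moreover (9) is $O(2^{-N/2})$. Any weak limit point as $N\to\infty$ satisfies (a), and satisfies (b) at dyadic times. By continuity it satisfies (b) at all times. ∎

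The next lemma excludes sticky behaviour on level sets. It is the only place where (8) is used.

LEMMA 8. *Let $P\in\mathcal S$, $\psi\in\mathcal D$ and $y\in R$. Put*

$$Y_t=(w-\psi)(X_t),\qquad \beta_t=\sum_{i,k}p_t(i,k)A_k(\varphi_i-\psi)(X_t).$$

*Then $\beta_t\le0$ a.e. on $\{Y_t=y\}$.*

PROOF. Put $g_i=\varphi_i-\psi$. The quadratic variation of the semimartingale $g_i(X)$ does not charge $\{g_i(X_t)=y\}$. So a.e. on this set we have $a(\mu_k,X_t)Dg_i(X_t)=0$ for some $k$, and then for all $k$ by (8).

Fix $T,\rho>0$. Let $S$ be the progressively measurable set of $(t,\omega)$ with $t\le T$ on which $Y_t=y$, $\beta_t>0$, and

$$g_i(X_t)\le y-\rho\quad\text{for }i\notin I(X_t),$$

$$a(\mu_k,X_t)Dg_i(X_t)=0\quad\text{for }i\in I(X_t)\text{ and all }k.$$

Since $T$ and $\rho$ are arbitrary, it suffices to show that $S$ is null.

Let $0<s\le1$ and $\Delta_i=g_i(X_{t+s})-g_i(X_t)$. Below, $c$ denotes constants independent of $s$ and $t$. The coefficients are bounded, so $E[\Delta_i^4\mid\mathcal F_t]\le cs^2$.

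On $S$, for $i\in I(X_t)$, the Lipschitz function $\sigma^*(\gamma,\cdot)Dg_i$ vanishes at $X_t$ for every $\gamma$ in the support of any $\mu_k$. The quadratic variation of $g_i(X)$ at a later time $r$ therefore has density at most $c|X_r-X_t|^2$. Consequently $E[\Delta_i^2\mid\mathcal F_t]\le cs^2$ for these $i$. On $S$ we also have

$$\big((Y_{t+s}-y)^+\big)^2\le\sum_{i\in I(X_t)}\Delta_i^2+\rho^{-2}\sum_{i\notin I(X_t)}\Delta_i^4 .$$

It follows that $E\big[1_S(t)((Y_{t+s}-y)^+)^2\big]\le cs^2$.

By (b) and (2), $Y_t-\int_0^t\beta_r\,dr$ is a submartingale. Together with Schwarz's inequality this gives

$$E\Big[1_S(t)\,\frac1s\int_t^{t+s}\beta_r\,dr\Big]\le\frac1sE\big[1_S(t)(Y_{t+s}-y)^+\big]\le c\,P(Y_t=y,\ Y_{t+s}\ne y)^{1/2}.$$

Integrate over $t\in[0,T]$ and let $s\downarrow0$. The right side tends to $0$, by continuity of translations in $L^1$ applied to $t\mapsto1_{\{Y_t=y\}}$. The left side tends to $E\int_0^T1_S\,\beta_t\,dt$. Since $\beta>0$ on $S$, the set $S$ is null. ∎

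PROPOSITION 1. (i) *Let $P\in\mathcal S$. Then, a.e. on $\{X_t\in O\}$, the control $p_t$ charges only pairs $(i,k)$ with $k=k^*(X_t)$.*

(ii) *Let $X$ be any solution, starting at $x$, of the martingale problem for $A_{k^*(\cdot)}$ up to $\tau=\inf\{t\ge0:X_t\notin O\}$. Then*

$$E\Big[e^{-\alpha\tau}F(X_\tau)+\int_0^\tau e^{-\alpha t}C(\mu_{k^*(X_t)},X_t)\,dt\Big]\ge w(x). \tag{10}$$

PROOF. (i) If $x\in O\cap\Lambda_{ik}$, then $i\in I(x)$ and $h_i(k,x)\ge0$. That is, $A_k\varphi_i(x)\ge\alpha w(x)-C(\mu_k,x)$.

Take a cell $Q_l$, with its set $U$ and functions $\psi_1,\psi_2$. By (a) and Lemma 6(ii), the process $\beta$ associated with either $\psi_r$ is positive a.e. on $\{X_t\in U\}$. Lemmas 8 and 6(iii) now show that $X$ spends no time on the boundary of $Q_l$.

We may therefore consider a time at which $x=X_t\in O$ lies on no cell boundary. The index of the first cell is constant near such a point. By (a), $p_t$ charges only the pairs $(i,\kappa_i)$ with $i\in I(x)$, where $\kappa_i=\kappa_i(x)$.

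Apply Lemma 8 with $\psi=\varphi_j$ and $y=0$, for each $j$. Since $\varphi_i(x)=\varphi_j(x)$ for $i,j\in I(x)$, we obtain a.e.

$$\sum_{i\in I(x)}p_t(i,\kappa_i)\big(h_i(\kappa_i,x)-h_j(\kappa_i,x)\big)\le0\quad\text{for every }j\in I(x). \tag{11}$$

Among the indices $j\in I(x)$ with $\kappa_j=k^*(x)$, choose one which minimizes $h_j(k^*(x),x)$. The difference in (11) is then nonnegative if $\kappa_i=k^*(x)$. By Lemma 6(i), it is strictly positive if $\kappa_i<k^*(x)$. Hence $p_t(i,\kappa_i)=0$ in the latter case, which proves (i).

(ii) Let $j(x)$ be the least $j\in I(x)$ with $\kappa_j(x)=k^*(x)$. Each $Z^j=w(X)-\varphi_j(X)$ is a nonnegative continuous semimartingale. By Tanaka's formula, $\int1_{\{Z^j=0\}}dZ^j$ is half of its local time at $0$, and so is increasing. Since $Z^j=0$ on $\{j(X)=j\}$, the process

$$w(X_t)-\sum_j\int_0^t1_{\{j(X_s)=j\}}\,d\varphi_j(X_s)$$

is increasing. On $O$ we have $h_{j(x)}(k^*(x),x)>0$. By Itô's formula,

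$$e^{-\alpha t}w(X_t)+\int_0^te^{-\alpha s}C(\mu_{k^*(X_s)},X_s)\,ds,$$

stopped at $\tau$, is a bounded submartingale. Since $w\le F$ outside $O$, (10) follows. ∎

When the actions themselves satisfy (8), the construction applies directly. The following assumption is used only in Theorem 1.

ASSUMPTION (II). For each $x$, the null space of $a(\gamma,x)$ does not depend on $\gamma\in G$.

This covers every uncontrolled diffusion matrix, however degenerate.

THEOREM 1. *Suppose that Assumption (II) holds. For every compact $K$ and every $\varepsilon>0$ there is a stationary strategy $(u,R)$, with $u$ taking finitely many values, which has a solution from every point. Every solution $P$ from every $x\in K$ satisfies $J_F(P)\ge V(x)-\varepsilon$. If Assumption (I) also holds, all these solutions are $\varepsilon$-optimal for Problem (3).*

PROOF. Take the list of Lemma 5 with $\delta=\varepsilon$, and put $\mu_k=\delta_{\gamma_k}$. Condition (7) follows from (6) and $F\ge f$. Condition (8) is Assumption (II). Put $u=\gamma_{k^*}$ and $R=R^d\setminus O$. Solutions exist by Lemma 7 and Proposition 1(i), and the estimate is (10). ∎

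## 4. Stationary Strategies in the General Case

We now drop Assumption (II). Mixing a small amount of every action of a finite list into each of them restores (8), but it leaves some randomization. We shall remove this by perturbing the running reward.

Write $V_C$ and $F_C$ to show the dependence on $C\in\mathcal C$, with $f$ fixed. Clearly

$$\|V_C-V_{C'}\|\le\alpha^{-1}\|C-C'\|,\qquad\|F_C-F_{C'}\|\le\alpha^{-1}\|C-C'\|. \tag{12}$$

Fix a continuous injection $e:\bar G\to\ell^2$ whose range has diameter at most $1$. For $m\in\mathcal P(\bar G)$ put

$$\operatorname{var}(m)=\min_{y\in\ell^2}\int|e(\gamma)-y|^2\,m(d\gamma).$$

This vanishes exactly when $m$ is a point mass. For each closed ball $L\subset R^d$ fix a continuous function $0\le\zeta_L\le1$ which is positive exactly on the interior of $L$. For a rule $P$ put

$$\Theta_L(P)=E\int_0^\infty e^{-\alpha t}\zeta_L(X_t)\operatorname{var}(m_t)\,dt .$$

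The time integral is the infimum, over bounded continuous paths $(y_t)$ in $\ell^2$, of

$$\int_0^\infty e^{-\alpha t}\zeta_L(X_t)\int|e(\gamma)-y_t|^2\,m_t(d\gamma)\,dt.$$

These are continuous functions on $\Omega$. Hence $\Theta_L$ is upper semicontinuous.

Let $\mathcal U_L$ be the set of $C\in\mathcal C$ such that $V_C>F_C$ on $L$. It is open, by (12) and the lower semicontinuity of $V_C-F_C$. For a positive integer $N$, let $\mathcal G_{L,N}$ be the set of $C$ such that $\Theta_L(P)<1/N$ for every $C$-optimal rule $P\in\mathcal R(x)$ with $|x|\le N$.

PROPOSITION 2. *The set $\mathcal G_{L,N}$ is open, and its closure contains $\mathcal U_L$.*

PROOF. Put $K=\{|x|\le N\}$. Suppose that $C_n\to C$, and that $P_n$ is $C_n$-optimal from $x_n\in K$ with $\Theta_L(P_n)\ge1/N$. Along a subsequence, $x_n\to x$ and $P_n\to P\in\mathcal R(x)$. By (12) and the continuity of $V_C$, the rule $P$ is $C$-optimal. Also $\Theta_L(P)\ge1/N$. Thus the complement of $\mathcal G_{L,N}$ is closed.

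Now let $C\in\mathcal U_L$. Take $\lambda\in(0,1)$ so small that $V_C-F_C>2\lambda^2$ on $L$, and that the closed ball of radius $\lambda$ about $C$ lies in $\mathcal U_L$.

*Step 1: a compact family of nearly optimal rules.* Apply Lemma 5 on $K\cup L$ with $\delta=\lambda^2$, and then subtract $\lambda^2$ from every $\varphi_i$. We obtain $w>V_C-2\lambda^2$ on $K\cup L$, so that $L\subset O=\{w>F_C\}$. Moreover

$$B^{\gamma_i}\varphi_i(x)+C(\gamma_i,x)>\alpha\lambda^2\quad\text{for }x\in O,\ i\in I(x).$$

Put

$$\mu_k=(1-\eta)\delta_{\gamma_k}+\frac\eta n\sum_{l=1}^n\delta_{\gamma_l}.$$

All the functions $B^{\gamma_l}\varphi_i+C(\gamma_l,\cdot)$ are bounded, so (7) holds for some $\eta\in(0,\lambda]$. The null space of $a(\mu_k,x)$ is the intersection of the null spaces of the $a(\gamma_l,x)$, so (8) holds too.

We may therefore use the set $\mathcal S_K$ of Section 3. Each of its members induces a rule on $G$ through $m_t=\sum_{i,k} p_t(i,k)\mu_k$. By Proposition 1(i), $m_t=\mu_{k^*(X_t)}$ a.e. on $\{X_t\in O\}$.

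*Step 2: a continuous penalty which is small on this family.* Let $\mathcal Y$ be the set of continuous maps from $L$ into the convex hull of $e(\gamma_1),\dots,e(\gamma_n)$. For $y\in\mathcal Y$ and $\gamma\in G$, put

$$\pi_y(\gamma,x)=\zeta_L(x)\,|e(\gamma)-y(x)|^2\quad\text{for }x\in L,$$

and $\pi_y(\gamma,x)=0$ for $x\notin L$. Then $\pi_y\in\mathcal C$ and $0\le\pi_y\le1$. With the convention $\pi_y(\partial,\cdot)=0$, put

$$\Pi(y,P)=E\int_0^\infty e^{-\alpha t}\pi_y(m_t,X_t)\,dt .$$

Fix $P\in\mathcal S_K$. The Borel map $y_0(x)=e(\gamma_{k^*(x)})$ gives $\Pi(y_0,P)\le\eta/\alpha$. This map is a limit of elements of $\mathcal Y$ in $L^2$ of the discounted occupation measure of $X$ on $L$. Hence $\inf_{y\in\mathcal Y}\Pi(y,P)\le\lambda/\alpha$.

The function $\Pi$ is convex and continuous in $y$, and affine and continuous in $P$. The set $\mathcal S_K$ is convex and compact. By Sion's minimax theorem [17], $\inf_y\max_P\Pi=\max_P\inf_y\Pi$. So there is a single $y\in\mathcal Y$ such that

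$$\Pi(y,P)\le2\lambda/\alpha\quad\text{for all }P\in\mathcal S_K. \tag{13}$$

*Step 3: the perturbed problem.* Put $C'=C-\lambda\pi_y$. Then $\|C'-C\|\le\lambda$ and $C'\in\mathcal U_L$. Since $C'=C$ outside $L$, we have $V_{C'}\ge F_{C'}=F_C$ outside $O$.

Let $x\in K$ and take a rule in $\mathcal S$ starting at $x$. Stop the supermartingale (4) for $C'$ at the exit time from $O$. Using (10) and (13), we get

$$V_{C'}(x)\ge w(x)-2\lambda^2/\alpha\ge V_C(x)-2\lambda^2(1+1/\alpha).$$

Let $P'\in\mathcal R(x)$ be any $C'$-optimal rule. Its reward for $C$ equals $V_{C'}(x)+\lambda\Pi(y,P')$, and this is at most $V_C(x)$. By Lemma 4, $P'$ does not use $\partial$ while $X$ is in $L$. Therefore

$$\Theta_L(P')\le\Pi(y,P')\le2\lambda(1+1/\alpha).$$

Thus $C'\in\mathcal G_{L,N}$ for all sufficiently small $\lambda$. ∎

THEOREM 2. *There is a dense $G_\delta$ set $\mathcal H\subset\mathcal C$ such that (i) and (ii) hold for every $C\in\mathcal H$, with $R=\{V=F\}$:*

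(i) *Under every optimal rule, from every initial point, $m_t$ is a point mass in $G$ a.e. on $\{X_t\notin R\}$.*

(ii) *There are a Borel map $u:R^d\to G$ and a time-homogeneous strong Markov family $(P_x)$ of solutions of $(u,R)$ such that $J_F(P_x)=V(x)$ for all $x\in R^d$.*

PROOF. By Proposition 2, each set $\mathcal G_{L,N}\cup(\mathcal C\setminus\overline{\mathcal U_L})$ is open and dense. Let $\mathcal H$ be their intersection over all $N$ and all balls $L$ with rational centre and radius. It is dense by Baire's theorem.

Let $C\in\mathcal H$. If such a ball $L$ is disjoint from $R$, then $C\in\mathcal U_L$, and so $C\in\mathcal G_{L,N}$ for every $N$. Hence $\Theta_L(P)=0$ for every optimal rule $P$. The interiors of these balls cover $R^d\setminus R$. Together with Lemma 4, this proves (i).

Take $(P_x)$ and $m^*$ from Lemma 3. Where $m^*(x)$ is a point mass in $G$, let $u(x)$ be its atom. Elsewhere let $u(x)$ be a fixed action. By (i), $m_t=\delta_{u(X_t)}$ a.e. before the hitting time $\tau$ of $R$, under every $P_x$. The processes stopped at $\tau$ therefore form a strong Markov family of solutions of $(u,R)$. Finally, (4) is a bounded martingale and $V=F$ on $R$, so $J_F(P_x)=V(x)$. ∎

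REMARK. The rewards satisfying Assumption (I) form a closed subset of $\mathcal C$. This subset is the closure of its interior, as one sees by subtracting small constants. So a generic reward in it belongs to $\mathcal H$, and for such a reward Problem (3) has an optimal stationary strategy.

We come to the main result, which holds for every running reward.

THEOREM 3. *For every $C\in\mathcal C$ and every $\varepsilon>0$ there are a stationary strategy $(u,R)$ and a time-homogeneous strong Markov family $(P_x)$ of its solutions such that $J_F(P_x)\ge V(x)-\varepsilon$ for all $x$. In particular, under Assumption (I),*

$$E_x\Big[e^{-\alpha\tau}f(X_\tau)+\int_0^\tau e^{-\alpha t}C(u(X_t),X_t)\,dt\Big]\ge V(x)-\varepsilon\quad\text{for all }x\in R^d,$$

*where $\tau$ is the hitting time of $R$.*

PROOF. Choose $C'\in\mathcal H$ with $\|C'-C\|\le\alpha\varepsilon/2$, and take the strategy and solutions given by Theorem 2 for $C'$. By (12), replacing $(C',F_{C'})$ by $(C,F_C)$ changes their reward by at most

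$$\frac\varepsilon2E_x\big[e^{-\alpha\tau}+(1-e^{-\alpha\tau})\big]=\frac\varepsilon2 .$$

Also $V_{C'}\ge V_C-\varepsilon/2$. ∎

REMARK. Assumption (I) cannot be omitted from the last assertion. Let $d=1$, $G=\{-1,1\}$, $\sigma=0$, $b=\gamma$, $C=-\min(|x|,1)$ and $f=-1/\alpha$. Rapid alternation of the two actions shows that $V(0)=0$. But a solution of a stationary strategy from $0$ satisfies, for $t\le\tau$,

$$\int_0^{X_t}u(y)\,dy=\int_0^tu(X_s)^2\,ds=t.$$

Hence $|X_t|\ge t$, and its reward $J_f$ is at most $-\int_0^\infty e^{-\alpha t}\min(t,1)\,dt<0$.

Finally we turn to the undiscounted problem of Dubins and Savage. Let $V_0(x)=\sup Ef(X_\tau)$, where the supremum is over all controlled processes from $x$ and all almost surely finite stopping times.

COROLLARY 1. *Let $\varepsilon>0$, and let $K$ be a compact set such that the restriction of $V_0$ to $K$ is continuous. Then there are a stationary strategy and a strong Markov family of its solutions such that $\sup_xE_x\tau<\infty$ and*

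$$E_xf(X_\tau)\ge V_0(x)-\varepsilon\quad\text{for all }x\in K.$$

*For any probability measure $\nu$ on $R^d$, such a set $K$ can be chosen with $\nu(K)>1-\varepsilon$.*

PROOF. After adding a constant we may assume $f\ge1$. Take $C=0$, so that Assumption (I) holds. As $\alpha\downarrow0$, the continuous functions (3) increase to $V_0$. Thus $V_0$ is Borel, and Lusin's theorem gives the last assertion.

By Dini's theorem we can fix $\alpha$ with $V\ge V_0-\varepsilon/2$ on $K$. Apply Theorem 3 with $\varepsilon/2$, choosing $C'$ in its proof so that also $\|C'\|\le\alpha/2$. Since (4) is a martingale for $C'$, so is

$$V_{C'}(X_{t\wedge\tau})-\int_0^{t\wedge\tau}\big(\alpha V_{C'}(X_s)-C'(u(X_s),X_s)\big)\,ds.$$

The integrand is at least $\alpha/2$, and therefore $E_x\tau\le4\|V_{C'}\|/\alpha$. Finally, $E_xf(X_\tau)\ge E_x[e^{-\alpha\tau}f(X_\tau)]\ge V(x)-\varepsilon/2$. ∎

We do not know whether Corollary 1 remains true with $K$ replaced by the whole space.
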